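\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tran}{^\intercal}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Barr}{Barr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
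\newtheorem{algo}{Algorithm}

\title{Sharp Selective Inference with Data Distributed over Many Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several machines run the Lasso and their selected predictors are pooled into one generalized linear model (GLM), inference must adjust for the selection made at every site. Liu and Panigrahi base this adjustment on an approximate selective likelihood. For a fixed number of machines and coefficients of size $a_n/\sqrt n$, their main theorem gives the log-probability of selection up to an error $o(a_n^2)$, which may diverge. We give an approximation with error $O(a_n/\sqrt n)$ over the same range $a_n=o(\sqrt n)$, and we let the number of machines grow. With $K$ machines of comparable size and a selection event of probability $e^{-\nu}$, our local log-likelihood ratios have error of order $\sqrt{K(K+\nu)/n}$. The resulting confidence intervals attain their conditional coverage at nearly this rate, need only short messages, and are never longer than those from data splitting. We show that the threshold $K=o(\sqrt n)$ is sharp for our likelihood, and that exact local moments remove it. In contrast, the coverage of the earlier barrier-based intervals can tend to zero however slowly $K$ grows.
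\end{abstract}

\section{Introduction}

Data that are too large or too sensitive to pool are analyzed where they are stored. Each site fits a model and sends a summary to a central machine. For estimation in a fixed model, the price of this arrangement is well understood: averaging local estimators retains first-order efficiency when the number of machines is small compared with the square root of the sample size \citep{zhang,rosenblatt}.

In sparse regression the sites also choose the model. Confidence intervals that reuse their data should then be valid conditionally on that choice \citep{fithian,lee}. \citet{LP} introduced this problem for distributed data. They approximate the conditional, or selective, likelihood by a convex program built from low-dimensional summaries, and justify the approximation by a moderate-deviation limit. Such a limit identifies the leading term of the log-probability of selection. It does not determine likelihood ratios or coverage, and it does not say how errors accumulate over machines.

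We prove finite-sample bounds that address these points. Each machine is described by a truncated Gaussian law, built from its own information matrix at its own Lasso solution. Under rare selection, this law can misstate both the likelihood of the data and the probability of selection by a large factor. We show that the two factors agree up to a small relative error, so that they cancel in the selective likelihood. What remains is small enough to be summed over many machines.

Section~\ref{sec:setup} sets up the problem and reviews earlier work. Section~\ref{sec:method} gives the procedure, and Section~\ref{sec:theory} states its guarantees. Section~\ref{sec:many} examines how many machines can be accommodated, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Problem setup and background}\label{sec:setup}

\subsection{Setup}

Machine $0$ is central and machines $1,\dots,K$ are local. Machine $k$ holds the $n_k$ observations indexed by $\cC^{(k)}$, and these index sets are disjoint. Put $n=\sum_{k=0}^Kn_k$ and $\rho_k=n_k/n$. We condition on the covariates $x_i\in\R^p$. Under $\PP_\beta$ the responses are independent, with densities $\exp\{y\,x_i\tran\beta-A(x_i\tran\beta)\}$ relative to a nondegenerate base measure, and $A$ is finite on $\R$. This covers logistic regression, Poisson regression, and Gaussian regression with known variance. Write
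\[
T_k=\sum_{i\in\cC^{(k)}}x_iy_i,\qquad \psi_k(b)=\sum_{i\in\cC^{(k)}}A(x_i\tran b),\qquad H_k(b)=\frac1{n_k}\nabla^2\psi_k(b).
\]
Given a positive diagonal matrix $\Lambda^{(k)}$, local machine $k$ computes
\[
\widehat\beta^{(k)}=\argmin_{b\in\R^p}\ \psi_k(b)-T_k\tran b+\sqrt{n_k}\,\|\Lambda^{(k)}b\|_1 .
\]
Our $\Lambda^{(k)}$ is $\sqrt{\rho_k}$ times the penalty matrix of \citet{LP}. Let $\widehat E^{(k)}$ be the support of the solution, $\widehat S^{(k)}$ its signs, and $\widehat Z^{(k)}$ the inactive part of the subgradient. With active coordinates listed first, stationarity reads
\begin{equation}\label{kkt}
T_k=\nabla\psi_k(\widehat\beta^{(k)})+\sqrt{n_k}\,\Lambda^{(k)}\big(\widehat S^{(k)},\widehat Z^{(k)}\big),\qquad \|\widehat Z^{(k)}\|_\infty\le1 .
\end{equation}
When one machine is under discussion, we abbreviate its selected set, signs, penalty and sample size by $F$, $S$, $\Lambda$ and $m$. The Euclidean norm is $|\cdot|$, the $\N(0,\Sigma)$ density is $\varphi(\cdot\,;\Sigma)$, and $\phi,\Phi$ are the standard normal density and distribution function.

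\subsection{Problem}

Fix selected sets $E^{(k)}$ and signs $S^{(k)}$, and let $\cO_k$ be the open orthant with signs $S^{(k)}$. Fix boxes $\cZ^{(k)}\subseteq[-1,1]^{p-|E^{(k)}|}$ whose sides have length at least $h\in(0,1]$. The selection event is
\[
\cA=\bigcap_{k=1}^K\cA_k,\qquad \cA_k=\big\{\widehat E^{(k)}=E^{(k)},\ \widehat S^{(k)}=S^{(k)},\ \widehat Z^{(k)}\in\cZ^{(k)}\big\}.
\]
Whole cubes correspond to conditioning on supports and signs only. Small boxes, taken from a prespecified grid, correspond to conditioning on the subgradients at resolution $h$. We avoid conditioning on the exact value of $\widehat Z^{(k)}$ because, with discrete responses and fixed covariates, that value can reveal $T_k$ completely.

The central machine forms a model $E$ of size $d\ge1$ from the sets $E^{(k)}$, for example their union. We identify $\R^E$ with the vectors in $\R^p$ that vanish outside $E$. The exact selective log-likelihood is $\ell=\sum_{k=0}^K\ell_k$, where
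\[
\ell_0(\beta)=T_0\tran\beta-\psi_0(\beta),\qquad \ell_k(\beta)=T_k\tran\beta-\psi_k(\beta)-\log\PP_\beta(\cA_k)\quad(k\ge1).
\]
We ask two questions.
\begin{enumerate}
\item Can the central machine recover $\ell$ from local summaries with vanishing error, even when $\cA$ is rare?
\item Does this give valid conditional coverage, and for how many machines?
\end{enumerate}

\subsection{Some background}\label{sec:background}

\citet{LP} fix $p$ and $K$, draw the covariates at random, and take the true parameter to be $\beta^*=a_n\beta_E/\sqrt n$, where $a_n\to\infty$ and $a_n=o(\sqrt n)$. Let $\widehat B$ stack the active coefficients, with their signs left unconstrained. Their main result (Theorem~4 of the arXiv version) states that
\begin{equation}\label{LPlimit}
\frac1{a_n^2}\log\PP\Big[\widehat B\in\textstyle\prod_k\cO_k\ \Big|\ \widehat Z=Z\Big]+L_n
\end{equation}
converges to a constant free of $\beta_E$. It assumes an exponential moment, superexponentially small remainders, and invariance of the limit under $O_p(1)$ perturbations. As we check in Appendix~\ref{app:cor}, their $L_n$ separates over machines:
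\begin{equation}\label{Ln}
a_n^2L_n=\sum_{k=1}^K\inf_{v\in\cO_k}\Big\{\tfrac12(v-\mu_k)\tran\cI_{FF}(v-\mu_k)+\Barr_k(v)\Big\},\quad \mu_k=\cI_{FF}^{-1}\big(\sqrt m\,\cI_{F\cdot}\beta^*-\Lambda_FS\big).
\end{equation}
Here $\cI$ is the population Fisher information. We take the usual barrier, which on this scale is $\Barr_k(v)=\sum_j\log(1+\varsigma/|v_j|)$ with $\varsigma=\sqrt{\rho_k}$. Their procedure replaces the log-probability of selection by minus the right side of \eqref{Ln}, viewed as a function of the parameter, and reports Wald intervals.

\subsection{Contributions and other related work}

Our first contribution is Theorem~\ref{thm:main}. It approximates the probability of selection, and the local selective likelihood ratios, with vanishing relative error. Its assumptions are a lower bound on the information and a third-moment bound. They allow discrete responses and coefficients of any size, including coefficients that some machines miss. Corollary~\ref{cor} recovers the box version of \eqref{LPlimit}, with a rate and with limit zero. Second, Theorem~\ref{thm:cover} turns the approximation into conditional coverage for fixed or growing $K$. Third, Section~\ref{sec:many} shows that the threshold for $K$ is sharp, that the barrier approximation fails for growing $K$, and how the threshold can be passed.

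The closest subsequent work is by \citet{yuan}, who obtain a limit of the form \eqref{LPlimit} for distributed quantile regression. \citet{rasines} expand the selective likelihood of an i.i.d.\ parametric model when the selection probability stays bounded away from zero. For a single dataset, \citet{carving} and \citet{wang} establish asymptotically valid pivots under certain rare events, and \citet{perry} treat penalized M-estimators by thinning the score. We know of no earlier selective likelihood guarantee for a growing number of local Lasso fits.

Several ingredients are borrowed. The Gaussian working model at the Lasso solution goes back to \citet{taylor}, and the change of variables given by \eqref{kkt} to \citet{zhou} and \citet{tian}. Our pivot follows the conditioning principle of \citet{fithian}, and its comparison with splitting is a version of a result of \citet{kiv}. Products of truncated likelihoods are familiar in meta-analysis \citep{hedges}. The proofs combine exponential tilting \citep{bahadur}, band-limited smoothing \citep{stone}, and an approximate density in the spirit of \citet{bn}.

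\section{Selective inference with many machines}\label{sec:method}

We begin with coordinates for machine $k$. For $w\in\R^p$, set
\[
B(w)=(w_F/\sqrt m,\,0),\qquad g(w)=(\Lambda_FS,\,w_{-F}),\qquad \tau(w)=\nabla\psi_k(B(w))/\sqrt m+g(w).
\]
When $\psi_k$ is strictly convex, as it will be below, $\tau$ is injective. Define $W_k=\tau^{-1}(T_k/\sqrt m)$ whenever this exists. By \eqref{kkt},
\[
\cA_k=\{W_k\in R_k\},\qquad R_k=\cO_k\times\Lambda_{-F}\cZ^{(k)},
\]
and $B(W_k)=\widehat\beta^{(k)}$ on this event. Let $\cB_k$ be the closure of the cone $B(R_k)$.

For an expansion point $b\in\cB_k$, put $H=H_k(b)$ and define
\begin{equation}\label{f}
f_k(w;\beta,b)=\det(H_{FF})\,\varphi\big(g(w)+\sqrt m\,H\{B(w)-\beta\};H\big),\qquad G_k(\beta,b)=\int_{R_k}f_k(w;\beta,b)\,dw .
\end{equation}
Completing the square shows that $f_k$ is a Gaussian density with independent blocks
\begin{equation}\label{blocks}
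\begin{aligned}
w_F&\sim\N\big(H_{FF}^{-1}(\sqrt m\,H_{F\cdot}\beta-\Lambda_FS),\ H_{FF}^{-1}\big),\\
w_{-F}&\sim\N\big(H_{-F,F}H_{FF}^{-1}\Lambda_FS+\sqrt m\,(H/H_{FF})\beta_{-F},\ H/H_{FF}\big),
\end{aligned}
\end{equation}
where $H/H_{FF}$ is the Schur complement. Let $\QQ_k(\beta,b)$ be this law truncated to $R_k$.

\subsection{Communication with the central machine}

We replace $\ell_k$ by the truncated Gaussian log-likelihood
\[
\widehat\ell_k(\beta)=\log f_k(W_k;\beta,\widehat\beta^{(k)})-\log G_k(\beta,\widehat\beta^{(k)}).
\]
By \eqref{blocks}, it is the sum of an active term and an inactive term. The \emph{full} version of the procedure keeps both, and requires $O(p^2)$ numbers from each machine. The \emph{short} version keeps only the active term. For the short version, machine $k$ receives $E$ and returns
\[
\widehat\beta^{(k)}_F,\qquad \Lambda_FS,\qquad H_k(\widehat\beta^{(k)})_{F,\,F\cup E}.
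\]
Under the union rule these are $O(d^2)$ numbers, the same order as in \citet{LP}.

\subsection{Merging the local summaries}

Let $\widetilde\beta$ maximize $\ell_0$ over $\R^E$, and put $\widetilde H=H_0(\widetilde\beta)_{EE}$. If there is no maximizer, the output may be defined arbitrarily. For $\beta\in\R^E$, the central machine forms
\[
\widehat\ell(\beta)=-\frac{n_0}2(\beta-\widetilde\beta)\tran\widetilde H(\beta-\widetilde\beta)+\sum_{k=1}^K\widehat\ell_k(\beta).
\]
Define the $d\times p$ matrix $\Gamma_k(b)$ as $[H_k(b)_{EF},\ I_{E,-F}]$ in the full version and $[H_k(b)_{EF},\ 0]$ in the short version. Holding the data fixed, consider
\begin{equation}\label{U}
U=N+\sum_{k=1}^K\sqrt{\rho_k}\,\Gamma_k(\widehat\beta^{(k)})(W_k'-W_k),
\end{equation}
where $N\sim\N(\rho_0\widetilde H\sqrt n(\beta-\widetilde\beta),\rho_0\widetilde H)$ and the $W_k'\sim\QQ_k(\beta,\widehat\beta^{(k)})$ are independent. Write $\PP'_\beta$ and $\EE'_\beta$ for probability and expectation over these variables. By \eqref{f}, the laws of $U$ form an exponential family with natural parameter $\sqrt n\beta$, and $\widehat\ell$ is its log-likelihood at $U=0$, up to a constant. Hence, for $j\in E$,
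\[
\widehat\pi_j(\beta_j)=\PP'_\beta(U_j\le0\mid U_{-j}=0)
\]
depends on $\beta$ only through $\beta_j$, and it decreases continuously from $1$ to $0$.

\begin{algo}\label{alg}\leavevmode
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*,itemsep=0pt]
\item Each local machine solves its Lasso problem and reports its selected set.
\item The central machine broadcasts $E$ and collects the summaries above.
\item It reports the \emph{pivotal interval} $\{\beta_j:\alpha/2\le\widehat\pi_j(\beta_j)\le1-\alpha/2\}$.
\item For large $K$, it may instead report the \emph{Wald interval} $\widehat\beta^{(S)}_j\pm z_{1-\alpha/2}\widehat\sigma_j/\sqrt n$. Here $\widehat\beta^{(S)}$ maximizes the concave function $\widehat\ell$, and $\widehat\sigma_j^2=n\,[\{-\nabla^2\widehat\ell(\widehat\beta^{(S)})\}^{-1}]_{jj}$.
\end{enumerate}
\end{algo}

\section{Theory}\label{sec:theory}

Let $\beta^*$ be the true parameter, and fix $M\ge1$.

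\begin{assumption}\label{as:design}
The diagonal entries of every $\Lambda^{(k)}$ lie in $[1/M,M]$. For $0\le k\le K$ and all $b\in\R^p$ with $|b-\beta^*|\le2$,
\[
H_k(b)\succeq I/M,\qquad \frac1{n_k}\sum_{i\in\cC^{(k)}}|x_i|^3\,\EE_b|y_i-A'(x_i\tran b)|^3\le M .
\]
\end{assumption}

\begin{assumption}\label{as:model}
We have $\beta^*\in\R^E$ and $\rho_0\ge1/M$.
\end{assumption}

In logistic and Gaussian regression, the moment condition only requires bounded empirical third moments of the covariates. The first part of Assumption~\ref{as:model} says that the selected GLM is correct. It is automatic if $E=\{1,\dots,p\}$. Below, $c$ and $C$ are positive constants that depend only on $p$, $M$ and any subscripts shown. In particular, they do not depend on $K$, $h$, the sample sizes or the selection event.

\subsection{A Gaussian representation of selection on one machine}

Let $D_k(\beta,b)=\psi_k(\beta)-\psi_k(b)-\nabla\psi_k(b)\tran(\beta-b)$, a Kullback--Leibler divergence, and put
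\begin{align*}
\Rem_k(\beta,b)&=D_k(\beta,b)-\tfrac{n_k}2(\beta-b)\tran H_k(b)(\beta-b),\\
\Err_k(\beta,b)&=\log\PP_\beta(\cA_k)-\log G_k(\beta,b)+\Rem_k(\beta,b).
\end{align*}
By \eqref{kkt} and \eqref{f}, $T_k\tran\beta-\psi_k(\beta)$ equals $\log f_k(W_k;\beta,\widehat\beta^{(k)})-\Rem_k(\beta,\widehat\beta^{(k)})$ up to a term free of $\beta$. For the full version, this gives
\begin{equation}\label{cancel}
\ell_k(\beta)=\widehat\ell_k(\beta)-\Err_k(\beta,\widehat\beta^{(k)})+\text{a term free of }\beta .
\end{equation}
In the regime of Section~\ref{sec:background}, $\Rem_k$ can be of order $a_n^3/\sqrt n$. By \eqref{cancel}, only $\Err_k$ matters, and the next result bounds it.

\begin{proposition}\label{prop:one}
Suppose Assumption~\ref{as:design} holds. Let $|\beta-\beta^*|\le1$ and $b\in\cB_k$. Let $\bar w$ maximize $f_k(\cdot\,;\beta,b)$ over the closure of $R_k$, and put
\[
a=\sqrt m\,|\beta-b|,\qquad r=\sqrt m\,|B(\bar w)-b|,\qquad \zeta=\frac{h^{-1}+(1+a)(1+r^2)}{\sqrt m}.
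\]
If $h^{-1}+a\le c\sqrt m$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $r\le C(1+a)$, $\ |\Err_k(\beta,b)|\le C\zeta$, and $\PP_\beta(\cA_k)\ge c\,h^pe^{-Ca^2}$.
\item Let $\mu$ be the law of $W_k$ under $\PP_\beta$, given $\cA_k$ and $|B(W_k)-\beta|\le1$. If $\zeta\le1$, then every $C^1$ function with $|\chi(w)|+|\nabla\chi(w)|\le(1+|w-\bar w|)^l$ satisfies
\[
\Big|\int\chi\,d\mu-\int\chi\,d\QQ_k(\beta,b)\Big|\le C_l\,\zeta .
\]
\item If $\zeta\le1$, then $|\nabla_\beta\Err_k(\beta,b)|\le C\sqrt m\,\zeta$.
\end{enumerate}
The same statements hold for the event $\{W_k\in R_k\}$ when $\cO_k$ is replaced by $\R^F$.
\end{proposition}

See Appendix~\ref{app:one} for the proof. The error is only linear in $a$ as long as $r$ is bounded. Given selection, the Lasso solution turns out to have $r=O_p(1)$, even if it lies many standard errors from $\beta^*$.

\subsection{Accuracy of the selective likelihood}

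Our bounds are expressed through
\[
\nu_k=-\log\PP_{\beta^*}(\cA_k),\qquad \eta_k=\sqrt{\frac{h^{-2}+\nu_k}{n_k}},\qquad \varepsilon=\Big(\sum_{k=1}^K\eta_k^2\Big)^{1/2}.
\]
Let $b_k^\star$ be any minimizer of $D_k(\beta^*,b)$ over $\{b\in\cB_k:|b-\beta^*|\le1\}$. The following is our main result.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:design} holds and $\PP_{\beta^*}(\cA)>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\max_k\eta_k\le c$, then the points $b^\star_k$ exist and
\[
\Big|\log\PP_{\beta^*}(\cA)-\sum_{k=1}^K\big\{\log G_k(\beta^*,b_k^\star)-\Rem_k(\beta^*,b_k^\star)\big\}\Big|\le C\sum_{k=1}^K\eta_k .
\]
\item If Assumption~\ref{as:model} also holds, then for every $t\ge1$ the full version satisfies
\[
\EE_{\beta^*}\Bigg[1\wedge\sup_{\substack{\beta\in\R^E\\ |\beta-\beta^*|\le t/\sqrt n}}\Big|\{\ell(\beta)-\ell(\beta^*)\}-\{\widehat\ell(\beta)-\widehat\ell(\beta^*)\}\Big|\ \Bigg|\ \cA\Bigg]\le C_t\,\varepsilon .
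\]
For the short version, add $Mt\sum_k\sqrt{\rho_k}\diam(\cZ^{(k)})$ to the right side.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. If $h$ is fixed, $n_k\asymp n/K$ and $\nu=-\log\PP_{\beta^*}(\cA)$, then
\[
\varepsilon\asymp\sqrt{K(K+\nu)/n}.
\]
For fixed $K$, this vanishes for every event of probability $e^{-o(n)}$. When the boxes are whole cubes, a machine has at most $3^p$ outcomes, so $\nu_k$ at the realized outcome has mean at most $p\log3$. Typical events therefore have $\varepsilon\asymp K/\sqrt n$.

We next specialize to the regime of \citet{LP}.

\begin{corollary}\label{cor}
Fix $K$ and $\beta_E$, and let all $\rho_k$ be bounded away from zero. Let $\beta^*=a_n\beta_E/\sqrt n$ with $a_n\to\infty$ and $a_n=o(\sqrt n)$, and let $h\sqrt n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{as:design}, $\varepsilon\le\sum_k\eta_k=O\{(a_n+h^{-1})/\sqrt n\}$.
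\item Suppose instead that the penalties lie in $[1/M,M]$ and that the $x_i$ are i.i.d.\ from a fixed bounded law with nonsingular second moments. With probabilities averaged over the covariates,
\begin{multline*}
\frac1{a_n^2}\log\PP\Big[W_{k,F}\in\cO_k\text{ for all }k\ \Big|\ W_{k,-F}\in\Lambda_{-F}\cZ^{(k)}\text{ for all }k\Big]+L_n\\
=O\Big(\frac{\log a_n}{a_n^2}+\sqrt{\frac{a_n^2+\log n}{n}}\Big).
\end{multline*}
\end{enumerate}
\end{corollary}

This is proved in Appendix~\ref{app:cor}. For fixed $h$, part (i) and Theorem~\ref{thm:main} give an error $O(a_n/\sqrt n)$ where \eqref{LPlimit} gives $o(a_n^2)$. If the boxes are cubes of side $h\to0$ with $h\sqrt n\to\infty$, the short version also has vanishing error.

\subsection{Conditional coverage}

\begin{theorem}\label{thm:cover}
Suppose Assumptions~\ref{as:design} and \ref{as:model} hold and $\PP_{\beta^*}(\cA)>0$. Let $\kappa=\sum_{k=1}^K\rho_k^{3/2}$. For both versions of Algorithm~\ref{alg}, every $j\in E$ and every $\gamma\in(0,1)$:
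\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\sup_{t\in[0,1]}\big|\PP_{\beta^*}\big(\widehat\pi_j(\beta_j^*)\le t\mid\cA\big)-t\big|\le C_\gamma\,\varepsilon^\gamma$.
\item $\displaystyle\sup_{t\in\R}\big|\PP_{\beta^*}\big(\sqrt n(\widehat\beta^{(S)}_j-\beta_j^*)/\widehat\sigma_j\le t\mid\cA\big)-\Phi(t)\big|\le C_\gamma(\varepsilon+\kappa)^\gamma$.
\item Whenever $\widetilde\beta$ exists, both intervals have length at most $2z_{1-\alpha/2}\{(\widetilde H^{-1})_{jj}/n_0\}^{1/2}$, the length of the Wald interval that uses the central data alone.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cover}. When $n_k\asymp n/K$, we have $\kappa\asymp K^{-1/2}$. For typical events, the pivotal interval is thus asymptotically exact for all $1\le K=o(\sqrt n)$. The Wald interval is asymptotically exact if, in addition, $K\to\infty$.

\section{Limits on the number of machines}\label{sec:many}

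The first two results concern the intercept-only design
\begin{equation}\label{example}
p=1,\qquad x_i=1,\qquad n_1=\dots=n_K=m,\qquad n_0=Km,\qquad \Lambda^{(k)}=\lambda,\qquad h=1 .
\end{equation}
The proofs for this section are in Appendix~\ref{app:many}. We first show that the barrier approximation does not extend to growing $K$. This does not contradict \eqref{LPlimit}, where $K$ is fixed.

\begin{proposition}\label{prop:barrier}
In \eqref{example}, let $y_i\sim\N(\theta/\sqrt m,1)$ and fix $\lambda>0$. Let the barrier have any scale $\varsigma_n\to\varsigma\in[0,\infty)$. There is a fixed $\theta$ such that the Wald interval of Section~\ref{sec:background} has coverage tending to zero whenever $K\to\infty$.
\end{proposition}

Next, our rates are attained, because a Gaussian approximation does not see a lattice.

\begin{proposition}\label{prop:sharp}
In \eqref{example}, take logistic responses, let $m\to\infty$ through even integers, and let $\cA$ be the event that every machine selects the intercept with a positive sign. Put $\lambda_1=\lfloor\sqrt m\rfloor/\sqrt m$ and $\lambda_2=\lambda_1+1/(2\sqrt m)$. For large $m$, each statement below holds for at least one $\lambda\in\{\lambda_1,\lambda_2\}$.
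\begin{enumerate}[label=(\roman*)]
\item If $\beta^*=-a/\sqrt m$ with $0\le a=o(\sqrt m)$, the left side in Theorem~\ref{thm:main}(i) is at least $c\sum_k\eta_k$.
\item If $\beta^*=0$ and $K\le m$, the left side in Theorem~\ref{thm:main}(ii) is at least $c\,\varepsilon$, and $\varepsilon\asymp K/\sqrt n$.
\end{enumerate}
\end{proposition}

The threshold $\sqrt n$ comes from the Gaussian approximation and not from the communication budget. Following the one-step idea in distributed estimation \citep{huang}, suppose that the central machine broadcasts $\widetilde\beta$. Machine $k$ returns the $E$-blocks of $T_k-\EE_{\widetilde\beta}[T_k\mid\cA_k]$ and $\Cov_{\widetilde\beta}[T_k\mid\cA_k]$. These $O(d^2)$ numbers are integrals over the local responses, so they are costlier to compute. They determine the second-order Taylor polynomial $\check\ell$ of $\ell$ at $\widetilde\beta$.

\begin{proposition}\label{prop:beyond}
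Under the assumptions of Theorem~\ref{thm:cover}, let $\check\kappa=n^{-1/2}+\sum_{k=1}^K\rho_k^{3/2}(1+\nu_k)^3$. Then Theorem~\ref{thm:main}(ii) holds with $(\widehat\ell,\varepsilon)$ replaced by $(\check\ell,\check\kappa)$. If $\check\kappa\to0$, the Wald intervals from $\check\ell$ have conditional coverage tending to $1-\alpha$.
\end{proposition}

For comparable machines and bounded $\nu_k$, this covers every $K\to\infty$, up to order $n$.

\section{Conclusion}\label{sec:conc}

The selective likelihood for distributed Lasso fits can be recovered with vanishing error from local Gaussian summaries. This holds throughout the moderate-deviation range and for $o(\sqrt n)$ machines, and it leads to conditional coverage guarantees. Our setting differs from that of \citet{LP} in that we assume a correctly specified GLM with known dispersion, condition on the covariates, and condition on subgradients only up to a box. Our procedure also evaluates Gaussian integrals where theirs solves one convex program. Extending the bounds to misspecified models and to growing $p$ remains open.

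\appendix
\section*{SUPPLEMENTARY MATERIAL}

\section{Proofs for Section~\ref{sec:theory}}

We drop the index $k$ when treating one machine. Assumption~\ref{as:design}, H\"older's inequality and the bound $|A'''(x_i\tran b)|\le\EE_b|y_i-A'(x_i\tran b)|^3$ give
\begin{equation}\label{Hbounds}
I/M\preceq H(b)\preceq MI,\qquad \|H(b)-H(b')\|\le M|b-b'|
\end{equation}
on the ball of radius $2$ about $\beta^*$. Fix $\beta$ with $|\beta-\beta^*|\le1$, and let $\mathcal G=\{w:|B(w)-\beta|\le1\}$. The map $\tau$ is block triangular, with Jacobian determinant $\det H(B(w))_{FF}>0$. It is therefore a homeomorphism onto an open set. By \eqref{Hbounds}, it is bi-Lipschitz on $\mathcal G$ with constant $C$. Also $|g|\le C$ on $R$. Put $V_b=\{T-\nabla\psi(b)\}/\sqrt m$. For the data of this machine,
\begin{equation}\label{tilt}
d\PP_\beta/d\PP_b=\exp\{-D(\beta,b)+\sqrt m(\beta-b)\tran V_b\}.
\end{equation}

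\subsection{Supporting results}

\begin{lemma}\label{lem:tail}
We have $\EE_\beta e^{|V_\beta|/\sqrt p}\le C$. For $0\le t\le\sqrt m$, both $\PP_\beta(|V_\beta|\ge t)$ and $\PP_\beta(W\in R,\ \sqrt m|B(W)-\beta|\ge t)$ are at most $Ce^{-ct^2}$.
\end{lemma}

\begin{proof}
By \eqref{Hbounds}, $\EE_\beta e^{v\tran V_\beta}\le e^{M|v|^2/2}$ for $|v|\le\sqrt m$. Applying this to each coordinate gives the first two claims. Convexity along the ray from $\beta$ to $b$ gives $|\nabla\psi(b)-\nabla\psi(\beta)|\ge(m/M)(|b-\beta|\wedge1)$. The last event therefore implies $|V_\beta|\ge t/M-C$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $W'$ be a Gaussian vector with precision at least $I/M$, truncated to $R$, and let $\bar w$ be its mode in the closure of $R$. Then $\EE\exp\{|W'-\bar w|^2/(4M)\}\le2^{p/2}$.
\end{lemma}

\begin{proof}
The set $R$ is convex and $\bar w$ is the mode. So along each ray from $\bar w$, the density is $e^{-|w-\bar w|^2/(2M)}$ times a nonincreasing function. In polar coordinates, $|W'-\bar w|$ is thus stochastically smaller than the norm of an $\N(0,MI)$ vector.
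\end{proof}

\begin{lemma}\label{lem:smooth}
Let $|b-\beta|\le1$ and work under $\PP_b$.
\begin{enumerate}[label=(\roman*)]
\item There is an independent vector $\xi$, whose law depends only on $p,M$ and has all moments, such that $V_b+\xi/\sqrt m$ has a density uniformly within $C/\sqrt m$ of $\varphi(\cdot\,;H(b))$.
\item Let $J\subset\mathcal G$ be a box with sides in $[s,2s]$, where $m^{-1/2}\le s\le1$. Let $\chi$ be bounded by $1$ and $(1/s)$-Lipschitz on $J$. With $\tau_b=\tau-\nabla\psi(b)/\sqrt m$,
\[
\Big|\EE_b[\chi(W);W\in J]-\int_J\chi(w)\,\varphi(\tau_b(w);H(b))\det H(B(w))_{FF}\,dw\Big|\le\frac{Cs^{p-1}}{\sqrt m}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the following bound \citep[Chapter V, Lemma 1]{petrov}. If a sum of independent centered variables has variance one, and their third absolute moments sum to $L$, then its characteristic function is within $16L|t|^3e^{-t^2/3}$ of $e^{-t^2/2}$ for $|t|\le1/(4L)$. Applied to each projection of $V_b$, this gives a constant $c_0$ with
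\[
\big|\EE_be^{it\tran V_b}-e^{-t\tran H(b)t/2}\big|\le Cm^{-1/2}|t|^3e^{-c|t|^2}\qquad(|t|\le c_0\sqrt m).
\]
Take a smooth bump function supported in the ball of radius $c_0/2$. Let $\xi$ have density proportional to the squared modulus of its Fourier transform. Then $\xi$ has all moments. Its characteristic function $\omega$ vanishes outside the ball of radius $c_0$, and $|1-\omega(t)|\le C|t|$. Fourier inversion proves (i).

(ii) By (i), every ball of radius $\varrho\ge m^{-1/2}$ contains $V_b$ with probability at most $C\varrho^p$. Indeed, $|\xi|\le C$ with probability at least $1/2$, and the smoothed density is bounded.

Let $J'=\tau_b(J)$, and let $\chi'$ equal $\chi\circ\tau_b^{-1}$ on $J'$ and $0$ elsewhere. The two terms to be compared are $\EE_b\chi'(V_b)$ and $\int\chi'\varphi(\cdot\,;H(b))$. By (i), the second is within $Cs^p/\sqrt m$ of $\EE_b\chi'(V_b+\xi/\sqrt m)$. With $\varrho=(1+|\xi|)/\sqrt m$,
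\[
|\chi'(V_b+\xi/\sqrt m)-\chi'(V_b)|\le2\cdot1\{\operatorname{dist}(V_b,\partial J')\le\varrho\}+C(\varrho/s)1\{V_b\in J'\}.
\]
The $\varrho$-neighborhood of $\partial J'=\tau_b(\partial J)$ is covered by $C(1+s/\varrho)^{p-1}$ balls of radius $C\varrho$. The set $J'$ lies in one ball of radius $Cs$. Given $\xi$, the right side therefore has mean at most $C\varrho(s+\varrho)^{p-1}$. Averaging over $\xi$ and using $s\ge m^{-1/2}$ proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}

\begin{proof}
The argument applies both to an orthant and to $\R^F$. Write $H=H(b)$, $\QQ=\QQ(\beta,b)$ and
\[
u=\sqrt m(\beta-b),\qquad \delta=\sqrt m\{B(w)-b\},\qquad x(w)=g(w)+H\delta,\qquad v=w-\bar w .
\]
The vector $\bar w_F$ is the projection, in the metric $H_{FF}$, of the active mean in \eqref{blocks} onto a convex set containing $\sqrt m\,b_F$. That mean is within $C(1+a)$ of $\sqrt m\,b_F$. Hence $r\le C(1+a)$. Note also that $|\delta|\le r+|v|$, and that $|v|\le C+r+|\delta|$ on $R$.

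\emph{Step 1: an intermediate density.} Define
\[
q_b(w)=e^{-\Rem(\beta,b)}f(w;\beta,b)=\det(H_{FF})\exp\{-D(\beta,b)+u\tran x(w)\}\,\varphi(x(w);H),\qquad I_b=\int_Rq_b .
\]
Then $\Err(\beta,b)=\log\{\PP_\beta(W\in R)/I_b\}$. Let $q(w)=q_{B(w)}(w)$, in which each point serves as its own expansion point. On $R\cap\mathcal G$, expanding the Gaussian exponent and using \eqref{Hbounds} gives
\[
\log\frac{q(w)}{q_b(w)}=D(\beta,b)-D(\beta,B(w))-u\tran H\delta+\tfrac12\delta\tran H\delta+O(|\delta|/\sqrt m).
\]
Since $\nabla_bD(\beta,b)=-mH(b)(\beta-b)$, the difference of the first two terms equals $\int_0^1\delta\tran H(b+t\delta/\sqrt m)(u-t\delta)\,dt$. Therefore
\begin{equation}\label{qq}
|\log(q/q_b)|\le C\big(|\delta|+|u||\delta|^2+|\delta|^3\big)/\sqrt m\qquad\text{on }R\cap\mathcal G .
\end{equation}
This holds for every expansion point in $\cB$ within distance $1$ of $\beta$.

\emph{Step 2: one small cell.} Partition $R$ into boxes with sides in $[h/M,2h/M]$. For such a box with center $w'$, put $s=\min\{h/M,(1+\sqrt m|\beta-B(w')|)^{-1}\}$, and partition the box into cells with sides in $[s,2s]$. At each point $w$ of a cell,
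\[
\frac1s\asymp h^{-1}+\sqrt m|\beta-B(w)|,\qquad \frac1{s\sqrt m}\le C\theta(w),\qquad\text{where }\theta(w)=\frac{h^{-1}+a+|v|}{\sqrt m}.
\]
Let $R'$ be the union of the cells that meet $\{|B(w)-\beta|\le c_1\}$. We first choose $c_1$ small, and then choose the constant $c$ in the hypothesis much smaller. Then $R'\subset\mathcal G$. Moreover $\theta\le Cc_1$ on $R'$, with $C$ independent of $c_1$, and so $s\ge m^{-1/2}$ there.

Take a cell $J\subset R'$ and a point $w_1\in J$. Put $b_1=B(w_1)$, $u_1=\sqrt m(\beta-b_1)$ and $L_1=\exp\{-D(\beta,b_1)+u_1\tran g(w_1)\}$. By \eqref{tilt},
\[
\EE_\beta[\chi(W);W\in J]=L_1\,\EE_{b_1}\big[\chi(W)e^{u_1\tran\{\tau(W)-\tau(w_1)\}};W\in J\big].
\]
Let $\|\chi\|_J=\sup_J(|\chi|+|\nabla\chi|)$. Because $|u_1|s\le C$, the integrand on the right, divided by $C\|\chi\|_J$, meets the conditions of Lemma~\ref{lem:smooth}(ii). On $J$ we have
\[
\tau_{b_1}(w)=g(w)+\sqrt m\,H(b_1)\{B(w)-b_1\}+O(s^2/\sqrt m).
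\]
So $L_1$ times the integrand supplied by that lemma is $\chi q_{b_1}\{1+O(m^{-1/2})\}$. By \eqref{qq}, this equals $\chi q\{1+O(m^{-1/2})\}$. Also $q\asymp L_1$ on $J$. We obtain
\begin{equation}\label{cell}
\Big|\EE_\beta[\chi(W);W\in J]-\int_J\chi q\Big|\le\frac{C\|\chi\|_J}{s\sqrt m}\int_Jq .
\end{equation}

\emph{Step 3: the region outside $R'$.} The set $R\cap\{|\delta|\le1\}$ has volume at least $ch^p$, and $q_b\ge ce^{-Ca^2}$ on it. Thus
\begin{equation}\label{lower}
I_b\ge ch^pe^{-Ca^2}.
\end{equation}
Lemma~\ref{lem:tail} gives $\PP_\beta(W\in R\setminus R')\le Ce^{-c_2m}$, where $c_2$ depends on $c_1$. Take the constant in the hypothesis so small that the exponent in \eqref{lower} satisfies $Ca^2\le c_2m/4$, and that $|v|\ge c_1\sqrt m/2$ on $R\setminus R'$. Using $h\ge m^{-1/2}$ and Lemma~\ref{lem:gauss}, we get for every $l$
\begin{equation}\label{far}
\PP_\beta(W\in R\setminus R')^{1/2}\le C_lm^{-l}I_b,\qquad \EE_\QQ[(1+|v|)^l;R\setminus R']\le C_lm^{-1/2}.
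\end{equation}

\emph{Step 4: summing over cells.} On each cell $J\subset R'$, set $\widetilde q=q\,\PP_\beta(W\in J)/\int_Jq$. For small $c_1$, \eqref{cell} gives $|\log(\widetilde q/q)|\le C\theta$. Insert $|\delta|\le r+|v|$ and $r^3\le C(1+a)r^2$ into \eqref{qq}. On $R'$, this yields
\begin{equation}\label{ratio}
|\log(q/q_b)|+|\log(\widetilde q/q_b)|\le C\zeta+\Theta,\qquad \Theta=C\theta\,(1+|v|^2).
\end{equation}
Choose $c_1$ so that $\Theta\le(1+|v|^2)/(8M)$ on $R'$. Put $\theta_0=(h^{-1}+a)/\sqrt m$, which is at most $\min(c,\zeta)$. Lemma~\ref{lem:gauss} gives
\begin{equation}\label{Theta}
\EE_\QQ[(1+|v|)^l\Theta e^\Theta;R']\le C_l\theta_0,\qquad \EE_\QQ[(1+|v|)^le^\Theta;R']\le C_l .
\end{equation}
Now $\PP_\beta(W\in R')/I_b=\EE_\QQ[\widetilde q/q_b;R']$. Use $e^{-\Theta}\ge1-\Theta$ and $e^\Theta\le1+\Theta e^\Theta$, together with \eqref{far}--\eqref{Theta}. This ratio then lies between $e^{-C\zeta}(1-C\theta_0)$ and $e^{C\zeta}(1+C\theta_0)$. Adding $R\setminus R'$ by \eqref{far} proves $|\Err|\le C\zeta$. Since $\zeta\le C(1+a^2)$, the lower bound in (i) follows from \eqref{lower}.

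Suppose now that $\zeta\le1$. Sum \eqref{cell} over the cells of $R'$, and use $|q/q_b-1|\le C(\zeta+\Theta)e^\Theta$ with \eqref{Theta}. On $R\cap\mathcal G$ we have $|v|\le C\sqrt m$, so \eqref{far} controls the rest of this set. We find
\[
\big|\EE_\beta[\chi(W);W\in R\cap\mathcal G]/I_b-\EE_\QQ\chi\big|\le C_l\zeta .
\]
Dividing by $\PP_\beta(W\in R\cap\mathcal G)/I_b=e^{O(\zeta)}$ proves (ii).

Finally, differentiating with the help of \eqref{tilt} gives
\[
\nabla_\beta\Err(\beta,b)=\sqrt m\,\big\{\EE_\beta[V_b\mid W\in R]-\EE_\QQ\,x(w)\big\}.
\]
We have $\EE_\beta|V_b|^2\le Cm$. By Cauchy--Schwarz and \eqref{far}, conditioning further on $\mathcal G$ changes the first expectation by $O(m^{-1/2})$. On $\mathcal G$, $V_b=x(W)+O(|\delta|^2/\sqrt m)$. Part (ii) gives $\int|\delta|^2d\mu\le C(1+r^2)$. Applied to the coordinates of $x(w)-x(\bar w)$, it also gives $|\int x\,d\mu-\EE_\QQ x|\le C\zeta$. This proves (iii).
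\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
(i) Fix $k$ and take $t_0=C(1+\sqrt{\nu_k})$ with $C$ large. For small $\eta_k$ we have $Mt_0<\sqrt m$, and the bound of Lemma~\ref{lem:tail} at $t_0$ is smaller than $\PP_{\beta^*}(\cA_k)$. So $\cB$ has a point within $t_0/\sqrt m$ of $\beta^*$, and $b^\star$ exists. By \eqref{Hbounds}, the vector $u^\star=\sqrt m(\beta^*-b^\star)$ satisfies $|u^\star|\le Mt_0$. The constraint $|b-\beta^*|\le1$ is thus inactive, and first-order optimality gives
\begin{equation}\label{foc}
(b'-b^\star)\tran H(b^\star)u^\star\le0\qquad\text{for all }b'\in\cB .
\end{equation}

Consider any $\beta$, and any $b\in\cB$ with $|b-\beta^*|\le1$. The active log-density in \eqref{blocks} has Hessian $-H(b)_{FF}$. Its gradient at $\sqrt m\,b^\star_F$ is $\sqrt m\,H(b)_{F\cdot}(\beta-b^\star)-\Lambda_FS$, and its value at $\bar w_F$ is at least its value at $\sqrt m\,b^\star_F$. Put $e=\sqrt m\{B(\bar w)-b^\star\}$. By \eqref{foc},
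\[
\frac{|e|^2}{2M}\le e\tran\big\{\sqrt m\,H(b)(\beta-b^\star)-H(b^\star)u^\star\big\}+C|e|.
\]
Using \eqref{Hbounds} and $|u^\star|\le\sqrt m$, we conclude that
\begin{equation}\label{rbound}
r\le C\big(1+\sqrt m|b-b^\star|+\sqrt m|\beta-\beta^*|\big).
\end{equation}
At $(\beta^*,b^\star)$ we therefore have $r\le C$ and $\zeta\le C\eta_k$. Apply Proposition~\ref{prop:one}(i) and sum over the independent machines.

(ii) We may assume that $\varepsilon$ is smaller than a constant depending on $t$. Note that $\varepsilon\ge n^{-1/2}$. Let $\bar\PP$ be $\PP_{\beta^*}$ conditioned on $\cA$ and on $\max_k|\widehat\beta^{(k)}-\beta^*|\le1$. By Lemma~\ref{lem:tail}, its total variation distance from $\PP_{\beta^*}(\cdot\mid\cA)$ is at most $C\sum_ke^{\nu_k-cn_k}\le C\varepsilon^2$. The machines remain independent under $\bar\PP$.

Put $\Xi_k=1+\sqrt{n_k}|\widehat\beta^{(k)}-b_k^\star|$. Proposition~\ref{prop:one}(ii) at $(\beta^*,b_k^\star)$ and Lemma~\ref{lem:gauss} give $\bar\EE\,\Xi_k^l\le C_l$ for all $l$. By the Minkowski and Cauchy--Schwarz inequalities,
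\begin{equation}\label{mink}
\Big\|\sum_k\sqrt{\rho_k}\,\eta_k\Xi_k^3\Big\|_{L^l(\bar\PP)}\le C_l\sum_k\sqrt{\rho_k}\,\eta_k\le C_l\,\varepsilon .
\end{equation}
Let $|\beta-\beta^*|\le t/\sqrt n$ and $b=\widehat\beta^{(k)}$. Then $a\le|u^\star|+\Xi_k+t$, and \eqref{rbound} gives $r\le C(\Xi_k+t)$. Hence
\begin{equation}\label{zeta}
\zeta\le C_t\,\eta_k\Xi_k^3 .
\end{equation}
By Markov's inequality, $\max_k\eta_k\Xi_k^3\le c_t$ except with probability $C_t\varepsilon^2$. On this event, Proposition~\ref{prop:one}(iii) applies to every $k$ and every such $\beta$. Integrating from $\beta^*$ to $\beta$ gives
\[
\sum_k\big|\Err_k(\beta,\widehat\beta^{(k)})-\Err_k(\beta^*,\widehat\beta^{(k)})\big|\le C_t\sum_k\sqrt{\rho_k}\,\eta_k\Xi_k^3 .
\]

For the central machine, let $V_0=\{T_0-\nabla\psi_0(\beta^*)\}_E/\sqrt{n_0}$. By Lemma~\ref{lem:tail}, its moments are bounded, and $|V_0|<\sqrt{n_0}/M$ except with probability $Ce^{-cn}$. On this event, \eqref{Hbounds} shows that $\widetilde\beta$ exists and that
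\begin{equation}\label{central}
|\widetilde\beta-\beta^*|\le M|V_0|/\sqrt{n_0},\qquad \sqrt{n_0}\,\widetilde H(\widetilde\beta-\beta^*)=V_0+O(|V_0|^2/\sqrt n).
\end{equation}
The quadratic expansion of $\ell_0$ at $\widetilde\beta$ then has error at most $C(t+|V_0|)^3/\sqrt n$. Combining these bounds with \eqref{cancel} and \eqref{mink} proves (ii) for the full version.

The gradient of the inactive term of $\widehat\ell_k$ consists of zeros and of coordinates of $\sqrt{n_k}(W_k-\EE'_\beta W'_k)_{-F}$. Its norm is at most $M\sqrt{n_k}\diam(\cZ^{(k)})$, which gives the claim for the short version.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

We first verify \eqref{Ln}. In the Gaussian model of \citet[Theorem 3]{LP}, the linearized stationarity vector of machine $k$ is the sum of a common $\N(\sqrt n\,\cI\beta^*,\cI)$ vector and an independent randomization. The stacked randomizations have covariance $\{\operatorname{diag}(\rho_k^{-1})-\mathbf 1\mathbf 1\tran\}\otimes\cI$. The sums are therefore independent $\N(\sqrt n\,\cI\beta^*,\cI/\rho_k)$ vectors. After multiplication by $\sqrt{\rho_k}$, this is the model \eqref{f} with $H=\cI$. Their $L_n$ minimizes the barrier plus the joint Gaussian exponent of the pooled estimator and the active coefficients, given the subgradients. Minimizing over the pooled estimator first leaves the marginal exponent of the active coefficients. By \eqref{blocks}, this gives \eqref{Ln}.

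\begin{proof}[Proof of the corollary]
(i) Proposition~\ref{prop:one}(i) with $b=0$ gives $\nu_k\le C\{a_n^2+\log(1/h)\}$, and the claim follows.

(ii) Let $\omega_n=C_1\{(a_n^2+\log n)/n\}^{1/2}$. Call a design good if $\max_k\|H_k(0)-\cI\|\le\omega_n$. For large $n$, good designs satisfy Assumption~\ref{as:design} with a constant that does not depend on $C_1$. Apply Proposition~\ref{prop:one}(i) at $b=0$, once with $\cO_k$ and once with $\R^F$. On good designs, both resulting probabilities are at least $\exp\{-C(a_n^2+\log n)\}$. For large $C_1$, Hoeffding's inequality makes the probability of a bad design negligible in comparison.

On a good design, $|\Err_k|+|\Rem_k|=O(1+a_n^3/\sqrt n)$, and $G_k$ is the product of an active and an inactive probability. Replacing $H_k(0)$ by $\cI$ changes the inactive log-density on its box by $O(a_n^2\omega_n)$. It changes the minimum of the active quadratic over $\cO_k$ by the same order.

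The active log-probability equals minus this minimum, up to $O(\log a_n)$. For the upper bound, use the Pythagorean inequality for projection onto a convex set. For the lower bound, integrate over a cube of side $1/a_n$ at the minimizer. The barrier also changes the minimum by $O(\log a_n)$, as is seen by moving the minimizer by $S/a_n$.

Now average both probabilities over the design and divide. The inactive factors computed with $\cI$ are deterministic and cancel. The log-ratio is $-a_n^2L_n+O(\log a_n+a_n^2\omega_n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

\begin{proof}
For (i) and (ii), we may assume that $\varepsilon$ is small and work under $\bar\PP$. Constants may depend on $\gamma$. We use the following elementary bound. If a density $f$ in dimension at most $p$ has $l$-th moments at most $C_l$ for all $l$, then
\begin{equation}\label{min}
\int\min(f,t)\le Ct^\gamma .
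\end{equation}
To see this for $t\le1$, split the integral at radius $t^{-(1-\gamma)/p}$.

\emph{Step 1: an ideal statistic.} Put $H^*=H_0(\beta^*)_{EE}$. By Lemma~\ref{lem:smooth}(i) and \eqref{min}, the law of $V_0+\xi_E/\sqrt{n_0}$ is within $C\varepsilon^\gamma$ of $\N(0,H^*)$ in total variation. Couple it with $N_0\sim\N(0,H^*)$, independently of the local machines, so that the two agree except with this probability. Define
\[
Y=\sum_k\sqrt{\rho_k}\,\Gamma_k(b_k^\star)(W_k-\bar\EE W_k),\qquad X=\sqrt{\rho_0}N_0+Y,\qquad \Sigma=\Cov(X).
\]
The summands are independent and centered, and the $\Xi_k$ have bounded moments. Hence all moments of $X$ are bounded, and $cI\preceq\Sigma\preceq CI$. Put
\[
\Delta=|V_0-N_0|+\frac{1+|V_0|^2}{\sqrt n}+\sum_k\sqrt{\rho_k}\,\eta_k\Xi_k^3 .
\]
By \eqref{mink} and the proof of Theorem~\ref{thm:main}, there is an event $\mathcal E$ of probability at least $1-C\varepsilon^\gamma$ on which $\Delta\le\varepsilon^\gamma$, \eqref{central} holds, and $\max_k\eta_k\Xi_k^3\le c$.

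At $\beta=\beta^*$, definition \eqref{U} gives $U+X=N'+Y'$. Here $N'\sim\N(0,\rho_0\widetilde H)$ is independent of
\begin{align*}
Y'={}&\sum_k\sqrt{\rho_k}\,\Gamma_k(b_k^\star)(W_k'-\bar\EE W_k)+\sum_k\sqrt{\rho_k}\,\{\Gamma_k(\widehat\beta^{(k)})-\Gamma_k(b_k^\star)\}(W_k'-W_k)\\
&+\sqrt{\rho_0}\,\{N_0-\sqrt{n_0}\,\widetilde H(\widetilde\beta-\beta^*)\}.
\end{align*}
Work on $\mathcal E$. By \eqref{Hbounds}, $\|\Gamma_k(\widehat\beta^{(k)})-\Gamma_k(b_k^\star)\|\le C\Xi_k/\sqrt{n_k}$. By Lemma~\ref{lem:gauss} and \eqref{rbound}, $\EE'|W_k'-W_k|\le C\Xi_k$. So the last two terms of $Y'$ have expected norm at most $C\Delta$. In the first term, replace the $W_k'$ one at a time by independent copies of $W_k$, using Proposition~\ref{prop:one}(ii) and \eqref{zeta}. For every $1$-Lipschitz $C^1$ function $\chi$, we obtain
\begin{equation}\label{wass}
|\EE'\chi(Y')-\bar\EE\chi(Y)|\le C\Delta,\qquad \|\widetilde H-H^*\|\le C\Delta,\qquad \|\Cov'(U)-\Sigma\|\le C\Delta .
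\end{equation}
The last bound uses the same proposition with linear and quadratic test functions.

\emph{Step 2: the pivot.} For a covariance matrix $\Omega$, let
\[
\chi_1(x,\Omega)=\int_{-\infty}^{x_j}\varphi((z,x_{-j});\Omega)\,dz,\qquad \chi_2(x,\Omega)=\int_\R\varphi((z,x_{-j});\Omega)\,dz .
\]
Both functions are $C$-Lipschitz in $(x,\Omega)$ on the set $cI\preceq\Omega\preceq CI$. Let $Y''$ be an independent copy of $Y$, with expectation $\EE''$. We have
\[
\widehat\pi_j(\beta_j^*)=\frac{\EE'\chi_1(X-Y',\rho_0\widetilde H)}{\EE'\chi_2(X-Y',\rho_0\widetilde H)},\qquad\text{and we set}\qquad \pi=\frac{\EE''\chi_1(X-Y'',\rho_0H^*)}{\EE''\chi_2(X-Y'',\rho_0H^*)}.
\]
The variable $\pi$ is the conditional distribution function of $X_j$ given $X_{-j}$, evaluated at $X$. It is therefore uniform and independent of $X_{-j}$. Its denominator is the density $f_{-j}$ of $X_{-j}$, evaluated at $X_{-j}$, and is read as $1$ if $d=1$.

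By \eqref{wass}, the two numerators differ by at most $C\Delta$, as do the two denominators. Since $\widehat\pi_j\le1$, it follows that $|\widehat\pi_j(\beta_j^*)-\pi|\le C\varepsilon^\gamma/f_{-j}(X_{-j})$ on $\mathcal E$. Conditioning on $X_{-j}$ and using \eqref{min},
\[
\sup_t\big|\bar\PP(\widehat\pi_j(\beta_j^*)\le t)-t\big|\le C\varepsilon^\gamma+\int\min(f_{-j},C\varepsilon^\gamma)\le C\varepsilon^{\gamma^2}.
\]
As $\gamma<1$ is arbitrary, (i) follows.

\emph{Step 3: the Wald statistic.} Let $L(\vartheta)=\widehat\ell(\beta^*+\vartheta/\sqrt n)$. Its derivatives are minus the cumulants of $U$. Lemma~\ref{lem:gauss} bounds the centered moments of each $W_k'$, whatever the parameter. On $\mathcal E$ and for all $\vartheta$, we thus have $cI\preceq-\nabla^2L\preceq CI$, and the third derivatives of $L$ are at most $C\kappa$. By \eqref{wass},
\[
\nabla L(0)=X+O(\Delta),\qquad -\nabla^2L(\vartheta)=\Sigma+O(\Delta+\kappa|\vartheta|).
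\]
The maximizer $\widehat\vartheta$ has norm at most $C(1+|X|)$. Expanding the equation $\nabla L(\widehat\vartheta)=0$ gives
\[
\frac{\widehat\vartheta_j}{\widehat\sigma_j}=\frac{(\Sigma^{-1}X)_j}{\sqrt{(\Sigma^{-1})_{jj}}}+O\big\{(\Delta+\kappa)(1+|X|)^2\big\}.
\]
The leading term has variance one. It is a Gaussian variable plus independent centered terms whose third absolute moments sum to at most $C\kappa$. Split the Gaussian variable into many small independent pieces. The Berry--Esseen theorem then bounds the Kolmogorov distance of the leading term from $\Phi$ by $C\kappa$. Moreover $|X|\le(\varepsilon+\kappa)^{\gamma-1}$ except with probability $C(\varepsilon+\kappa)$. The total error is at most $C(\varepsilon+\kappa)^{3\gamma-2}$, which proves (ii).

\emph{Step 4: lengths.} The bound for the Wald interval follows from $-\nabla^2\widehat\ell\succeq n_0\widetilde H$. For the pivotal interval, let $\sigma^2=\rho_0/(\widetilde H^{-1})_{jj}$. Given $U_{-j}=0$, the variable $U_j$ is the sum of two independent terms. One of them is the residual of $N_j$ on $N_{-j}$, which is Gaussian with variance $\sigma^2$. Raising $\sqrt n\beta_j$ by $t>0$ tilts both terms exponentially and shifts the residual by $\sigma^2t$. The likelihood ratio is increasing in their sum.

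At the lower endpoint of the interval, $\{U_j>0\}$ has conditional probability $\alpha/2$. By the Neyman--Pearson lemma, its probability after the tilt is at least the power of the test based on the residual alone, namely $\Phi(\sigma t-z_{1-\alpha/2})$. The upper endpoint is therefore reached by $t=2z_{1-\alpha/2}/\sigma$. This proves (iii).
\end{proof}

\section{Proofs for Section~\ref{sec:many}}\label{app:many}

\subsection{Proof of Proposition~\ref{prop:barrier}}

\begin{proof}
Machine $k$ selects the intercept with sign $\pm$ exactly when $\pm T_k/\sqrt m-\lambda>0$. This variable has law $\N(\mu_\pm,1)$ with $\mu_\pm=\pm\theta-\lambda$, and it equals $|W_k|$ when it is positive. With probability tending to one, some machine selects.

Let $P_\varsigma(\mu)=\argmin_{v>0}\{\frac12(v-\mu)^2+\log(1+\varsigma/v)\}$ and $P_0(\mu)=\max(\mu,0)$. For $\varsigma>0$, the point $P_\varsigma(\mu)$ solves $v-\mu=\varsigma/\{v(v+\varsigma)\}$. Hence $P_\varsigma(\mu)$ is continuous in $\varsigma\ge0$, and $0\le P_\varsigma'\le1$.

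The Gaussian model of Appendix~\ref{app:cor} is exact here, and the pooled estimator is sufficient in it. So the score of the barrier likelihood is the sum of the central score $T_0-n_0\beta$ and of one term
\[
\pm\sqrt m\,\{|W_k|-P_{\varsigma_n}(\pm\sqrt m\beta-\lambda)\}
\]
for each machine that selects with sign $\pm$. The other machines contribute nothing, because their subgradients are conditioned on. Minus the derivative of this score lies in $[n/2,n]$.

By Chebyshev's inequality, the score at $\beta^*=\theta/\sqrt m$ equals
\[
K\sqrt m\,\{\Upsilon(\mu_+)-\Upsilon(\mu_-)+o_p(1)\},\qquad \Upsilon(\mu)=\phi(\mu)+\{\mu-P_\varsigma(\mu)\}\Phi(\mu).
\]
If $\varsigma=0$, take $\theta=\lambda$. The difference is then $\phi(0)-\phi(2\lambda)+2\lambda\Phi(-2\lambda)>0$. If $\varsigma>0$, then $\Upsilon(\mu)\sim-\varsigma/\mu^2$ as $\mu\to\infty$, while $\Upsilon(-\mu)$ decays exponentially. The difference is then nonzero for large $\theta$.

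In either case, with probability tending to one, the maximizer is at least a constant times $\sqrt{K/n}$ away from $\beta^*$. The half-width of the interval is at most $z_{1-\alpha/2}\sqrt{2/n}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Here $\cA_k=\{T_k>m/2+\sqrt m\lambda\}$, and $T_k$ is an integer. So $\cA$ and $\ell$ are the same for all $\lambda\in[\lambda_1,\lambda_2]$.

(i) We have $b_k^\star=0$ and $H_k(0)=1/4$. Thus $\Rem_k$ does not involve $\lambda$, and $G_k=\Phi(-a/2-2\lambda)$. Between $\lambda_1$ and $\lambda_2$, each $\log G_k$ decreases by at least $c(1+a)/\sqrt m$. Proposition~\ref{prop:one}(i) gives $\eta_k\le C(1+a)/\sqrt m$. The claim follows from the triangle inequality.

(ii) Now $\nu_k\asymp1$, so $\varepsilon\asymp\sqrt{K/m}\asymp K/\sqrt n$. By Hoeffding's inequality, with conditional probability tending to one, $\max_kW_k\le m^{1/4}$ for all $\lambda\in[\lambda_1,\lambda_2]$. Let $e(\mu)=\mu+\phi(\mu)/\Phi(\mu)$ and $H=A''(W_k/\sqrt m)$. Then
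\[
\widehat\ell_k'(\beta)/\sqrt m=HW_k-\sqrt H\,e(\mu),\qquad \mu=\sqrt{mH}\,\beta-\lambda/\sqrt H .
\]
With $T_k$ fixed, \eqref{kkt} gives $\partial_\lambda W_k=-1/H$ and $\partial_\lambda H=O(m^{-1/2})$. The $\lambda$-derivative of $\widehat\ell_k'(\beta)/\sqrt m$ is therefore $-1+e'(\mu)+o(1)$. The function $e'$ is the variance of a one-sided truncated normal, so it is less than one. For $0\le\beta\le n^{-1/2}$, the argument $\mu$ is bounded, and the derivative is at most $-c$.

Integrate over $\lambda$ and $\beta$, and sum over $k$. The values of $\widehat\ell(n^{-1/2})-\widehat\ell(0)$ at the two penalties differ by at least $cK/\sqrt n$, whereas $\ell$ is unchanged. Since $K/\sqrt n\le1$, the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:beyond}}

\begin{proof}
Let $|\beta-\beta^*|\le n_k^{-1/2}$. By Cauchy--Schwarz and \eqref{Hbounds},
\[
\PP_{\beta^*}(\cA_k)^2\le\PP_\beta(\cA_k)\exp\{\psi_k(2\beta^*-\beta)-2\psi_k(\beta^*)+\psi_k(\beta)\}\le e^M\PP_\beta(\cA_k).
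\]
Lemma~\ref{lem:tail} now gives $\PP_\beta(|V_\beta|>z\mid\cA_k)\le Ce^{2\nu_k-z/\sqrt p}$, and so $\EE_\beta[|V_\beta|^3\mid\cA_k]\le C(1+\nu_k)^3$. The third derivatives of $\ell_k$ are minus the conditional third cumulants of $T_k$. View $\ell$ as a function of $\vartheta=\sqrt n(\beta-\beta^*)$. Its third derivatives are then at most $C\check\kappa$ on the ball $|\vartheta|\le\check\kappa^{-1/3}$.

We may assume that this radius exceeds $t$. By \eqref{central}, the expansion point has norm at most $C|V_0|$ and lies in this ball, except with probability $C\check\kappa$. Taylor's theorem bounds $|\ell-\check\ell|$ by $C\check\kappa(t+|V_0|)^3$ on $|\vartheta|\le t$. This proves the first claim.

Let $X=\nabla\ell(0)$ and $\Sigma=-\nabla^2\ell(0)\succeq cI$. Given $\cA$, the vector $X$ has covariance $\Sigma$. It is a sum of independent centered terms, one for each local machine and one for each central observation, whose third absolute moments sum to at most $C\check\kappa$. If $\check\kappa\to0$, Taylor's theorem gives $\nabla\check\ell(0)=X+o_p(1)$ and $-\nabla^2\check\ell=\Sigma+o_p(1)$. So the maximizer of $\check\ell$ is $\Sigma^{-1}\{X+o_p(1)\}$, and the estimated variance is $(\Sigma^{-1})_{jj}\{1+o_p(1)\}$. For every vector $z$ we have $|(\Sigma^{-1}z)_j|\le C\sqrt{(\Sigma^{-1})_{jj}}\,|z|$. Lyapunov's central limit theorem completes the proof.
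\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bahadur and Ranga Rao(1960)]{bahadur} Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31:1015--1027.
\bibitem[Barndorff-Nielsen(1983)]{bn} Barndorff-Nielsen, O. (1983). On a formula for the distribution of the maximum likelihood estimator. \emph{Biometrika}, 70:343--365.
\bibitem[Fithian et~al.(2014)]{fithian} Fithian, W., Sun, D., and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.
\bibitem[Hedges(1984)]{hedges} Hedges, L. V. (1984). Estimation of effect size under nonrandom sampling. \emph{J. Educ. Statist.}, 9:61--85.
\bibitem[Huang and Huo(2019)]{huang} Huang, C. and Huo, X. (2019). A distributed one-step estimator. \emph{Math. Program.}, 174:41--76.
\bibitem[Kivaranovic and Leeb(2024)]{kiv} Kivaranovic, D. and Leeb, H. (2024). A (tight) upper bound for the length of confidence intervals with conditional coverage. \emph{Electron. J. Stat.}, 18.
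\bibitem[Lee et~al.(2016)]{lee} Lee, J. D., Sun, D. L., Sun, Y., and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.}, 44:907--927.
\bibitem[Liu and Panigrahi(2023)]{LP} Liu, S. and Panigrahi, S. (2023). Selective inference with distributed data. arXiv:2301.06162. Published in \emph{J. Mach. Learn. Res.}, 26(12):1--44, 2025.
\bibitem[Panigrahi(2023)]{carving} Panigrahi, S. (2023). Carving model-free inference. \emph{Ann. Statist.}, 51. arXiv:1811.03142.
\bibitem[Perry et~al.(2026)]{perry} Perry, R., Panigrahi, S., and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.
\bibitem[Petrov(1975)]{petrov} Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\bibitem[Rasines and Young(2026)]{rasines} Rasines, D. G. and Young, G. A. (2026). Local asymptotics of selection models with applications in Bayesian selective inference. arXiv:2311.08365, version of March 2026.
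\bibitem[Rosenblatt and Nadler(2016)]{rosenblatt} Rosenblatt, J. D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. \emph{Inf. Inference}, 5:379--404.
\bibitem[Stone(1965)]{stone} Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.}, 36:546--551.
\bibitem[Taylor and Tibshirani(2018)]{taylor} Taylor, J. and Tibshirani, R. (2018). Post-selection inference for $\ell_1$-penalized likelihood models. \emph{Canad. J. Statist.}, 46:41--61.
\bibitem[Tian et~al.(2016)]{tian} Tian, X., Panigrahi, S., Markovic, J., Bi, N., and Taylor, J. (2016). Selective sampling after solving a convex problem. arXiv:1609.05609.
\bibitem[Wang et~al.(2024)]{wang} Wang, Y., Panigrahi, S., and He, X. (2024). Asymptotically-exact selective inference for quantile regression. arXiv:2404.03059.
\bibitem[Yuan et~al.(2026)]{yuan} Yuan, X., Teng, J., and Zhou, Y. (2026). Distributed selective inference for quantile regression. arXiv:2608.13311.
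\bibitem[Zhang et~al.(2013)]{zhang} Zhang, Y., Duchi, J. C., and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.}, 14:3321--3363.
\bibitem[Zhou(2014)]{zhou} Zhou, Q. (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. \emph{J. Amer. Statist. Assoc.}, 109:1495--1516.
\end{thebibliography}

\end{document}
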